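\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A rank threshold for adaptive $L^q$-confidence sets\\ in sparsely sampled matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Bernoulli model of matrix completion with bounded, homoscedastic noise of unknown variance. Carpentier, Klopp, L\"offler and Nickl proved that Frobenius confidence sets which are honest for a growing rank $k$ cannot adapt to a bounded rank. We determine how far this impossibility extends to the entrywise $L^q$-losses with $2<q<4$. For $m\times m$ matrices with bounded entries and $m\log^2m\le n\le m^{3/2}$ expected observations, adaptation is impossible if $k\gg(n/m)^{(q-2)/(q-1)}$. It is possible, to all ranks at once, if $k$ is below this threshold by a power of $\log m$. The negative result comes from a lower bound of order $k^{1-1/q}m/n$ for the squared diameter, valid for $k\le\min\{m^{1/3},(n/m)^{2/3}\}$. Our confidence set is not computationally efficient, and we give low-degree evidence that this is unavoidable in part of the range.
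\end{abstract}

\section{Introduction}

In the \emph{Bernoulli model} of matrix completion, an unknown matrix $M\in\mathbb R^{m\times m}$ is to be inferred from the pairs $(B_{ij},Y_{ij})$, where
\begin{equation}\label{model}
Y_{ij}=B_{ij}(M_{ij}+\epsilon_{ij}),\qquad 1\le i,j\le m.
\end{equation}
The $B_{ij}$ are i.i.d.\ Bernoulli variables of parameter $p=n/m^2$, independent of the errors $\epsilon_{ij}$. We measure accuracy in the normalised entrywise norms
\[
\|A\|_q=\Big(\frac1{m^2}\sum_{i,j}|A_{ij}|^q\Big)^{1/q},\qquad 2\le q<\infty .
\]
The case $q=2$ is the Frobenius loss, and larger $q$ give more weight to badly predicted entries. A bounded matrix of rank $k_0$ can be estimated at the rate $(k_0m/n)^{1/q}$ without knowing $k_0$. We ask whether a confidence set can shrink at this rate while remaining valid for all ranks up to $k$.

For $q=2$ the question was studied by Carpentier, Klopp, L\"offler and Nickl \cite{CKLN}. Such sets exist if the noise variance is known (see also \cite{CKL}), or if entries are sampled with replacement. In the model \eqref{model} with unknown variance, however, they obtained for $k\le m^{1/3}$ a lower bound of order $\sqrt k\,m/n$ for the squared diameter. This excludes adaptation to a bounded rank as soon as $k\to\infty$. They interpret it as a barrier to inference caused by the absence of repeated measurements. \emph{We show that, under sparse sampling, the barrier moves to a polynomially large rank for every $q>2$, and we locate it up to logarithms for $q<4$.}

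Honest adaptive inference is known to depend on the loss and on knowledge of the variance; see \cite{Baraud,RV}, Chapter 8.3 of \cite{GN}, \cite{C13} for $L^p$-losses in function estimation, and \cite{CN} for the nuclear norm. Other work on entrywise uncertainty in matrix completion gives intervals under incoherence and signal strength conditions \cite{CFMY}, or marginal prediction intervals \cite{GBM}. For our problem, the best previous lower bound that we know of follows from \cite{CKLN} and $\|\cdot\|_q\ge\|\cdot\|_2$. It excludes adaptation only for $k\gg(n/m)^{2-4/q}$. We know of no earlier result giving adaptation to a bounded rank in this model with unknown variance and $k\to\infty$.

Our contributions are the following. For $k\le\min\{m^{1/3},(n/m)^{2/3}\}$ we raise the factor $\sqrt k$ in the lower bound to $k^{1-1/q}$ (Theorem \ref{thm:lower}). For $m\log^2m\le n\le m^{3/2}$ we construct a confidence set that nearly attains this bound when $q\le4$ (Theorem \ref{thm:upper}). When all these conditions hold, the optimal diameter at matrices of bounded rank is of order
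\begin{equation}\label{rate}
\Big(\frac mn\Big)^{1/q}+\sqrt{\frac{k^{1-1/q}\,m}{n}},
\end{equation}
up to a factor of at most $\log^2m$ in the second term. The two terms balance at $k=(n/m)^{(q-2)/(q-1)}$. At $q=2$ there is no logarithm, so in this regime the bound of \cite{CKLN} is tight for bounded $k_0$; its tightness was left open there.

The prior in \cite{CKLN} has entries of equal modulus. Ours puts the same Frobenius norm on a fraction $k^{-1/2}$ of the entries, in $\sqrt k$ hidden blocks of rank $\sqrt k$ that together cover all rows and columns. For the upper bound we show that the error of a suitable estimator cannot be much more concentrated than this, except on rows and columns of unusually large norm. The contribution of those rows and columns can be bounded from the data without knowing the variance.

Several of our tools are borrowed. The reduction from confidence sets to testing, and the idea of hiding a signal by lowering the noise variance, are as in \cite{CKLN}. Cycle counts are used to estimate Schatten norms in \cite{KV,TV}. Our entropy bound combines Maurey's sampling argument \cite{Pisier} with Grothendieck's inequality, which is applied to matrix completion in \cite{SS}. For low-degree likelihood ratios we refer to \cite{KWB}.

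Section \ref{sec:minimax} records the estimation rate and defines adaptivity. Section \ref{sec:results} gives the confidence set and the lower bounds, and Section \ref{sec:concl} discusses their scope. The proofs are in Sections \ref{sec:proofs} and \ref{sec:aux}.

\subsection{Notation \& assumptions}

The noise model is that of \cite{CKLN}.

\begin{Assumption}\label{noise}
The $\epsilon_{ij}$ are independent and centred, have a common unknown variance $\sigma^2$, and satisfy $|\epsilon_{ij}|\le U$. They need not be identically distributed.
\end{Assumption}

Let $\cA(a,k)$ be the set of $m\times m$ matrices of rank at most $k$ with $\|A\|_\infty=\max_{ij}|A_{ij}|\le a$. The constants $a,U>0$ are fixed and known, and limits are taken as $m\to\infty$. We write
\[
\ell=n/m=pm,\qquad L=\log m .
\]
Our positive results concern the regime
\begin{equation}\label{regime}
L^2\le\ell\le\sqrt m,\qquad 1\le k\le\ell,
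\end{equation}
in which $p\le1/\ell$. The symbols $\|A\|$, $\|A\|_F=m\|A\|_2$ and $\|A\|_{S_4}$ denote the operator, Frobenius and Schatten-4 norms, and $\langle A,A'\rangle=\sum_{ij}A_{ij}A'_{ij}$. For vectors, $\|\cdot\|$ is the Euclidean norm. The number of non-zero entries of a vector or matrix $W$ is $|W|$. The \emph{energy} of row $i$ is $e_i(A)=m^{-1}\sum_jA_{ij}^2$, and that of column $j$ is $e_j(A^T)$. The $\|\cdot\|_q$-diameter of a set $S$ is $|S|_q$. The constant $C$ may change from line to line.

\section{Minimax matrix completion in $L^q$}\label{sec:minimax}

Under \eqref{regime}, the minimax rate over $\cA(a,k_0)$, $1\le k_0\le k$, is $(k_0/\ell)^{1/q}$. The upper bound follows from the Frobenius rate (see \cite{Klopp}, or \eqref{pilot} below), because $\|A\|_q^q\le\|A\|_\infty^{q-2}\|A\|_2^2$.

The lower bound is a non-identifiability argument in the spirit of \cite{NW}. Take $k_0$ disjoint groups of $\lfloor1/(2p)\rfloor$ columns. On each of the $mk_0$ cells formed by a row and a group, let $M$ equal $a$ times an independent random sign, and let $M=0$ elsewhere. A cell is unobserved with probability at least $1/2$. Given the data, on each unobserved cell any estimator has mean $q$-th power error at least $a^q$ with probability at least $1/2$, independently over the cells. Its loss $\|\cdot\|_q^q$ is thus at least of order $k_0/\ell$ with probability tending to one.

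\begin{Definition}
A possibly randomised set $C_n$ is \emph{honest} at level $\alpha$ if, for large $m$, $\pp(M\in C_n)\ge1-\alpha$ for every $M\in\cA(a,k)$ and every noise law satisfying Assumption \ref{noise}. It \emph{adapts to rank $k_0$ in $L^q$} at level $\alpha'$ if there is a constant $K$ such that, for large $m$,
\[
\pp\big(|C_n|_q>K(k_0/\ell)^{1/q}\big)\le\alpha'
\]
for every $M\in\cA(a,k_0)$ and every such noise law.
\end{Definition}

\section{Bernoulli model with unknown variance}\label{sec:results}

\subsection{A confidence set for all $L^q$-losses}

After rescaling we may assume $2a+U\le1$. Put $p_0=p/3$. Assign each observed position independently to $\Omega_t$ with probability $(1-p_0)^{t-1}/3$, $t=1,2,3$, and otherwise discard it. Given the earlier sub-samples, each unused position belongs to $\Omega_t$ independently with probability $p_0$. The constants $C_1,\dots,C_5$ below are chosen sufficiently large, in this order, and depend at most on $\alpha$.

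\medskip\noindent\textbf{The centre.}
Let $\mathcal L(\eta)$ be the set of matrices of rank at most $2k$ whose row and column energies are all at most $\eta$. For $b,\eta\in[1/m,1]$, Lemma \ref{lem:entropy} provides a $(b/4)$-net $\mathcal N(b,\eta)$ of $\mathcal L(\eta)$ in $\|\cdot\|_\infty$, of log-cardinality at most $C_0mk\eta L^2/b^2$. Let $\mathcal W$ consist of the following pairs $(W,\Gamma)$.
\begin{itemize}
\item[(i)] $W=wz^T$ and $\Gamma=3(|w|+|z|)L$, for non-zero $w,z\in\{0,\pm1\}^m$.
\item[(ii)] $W_{ij}=\sign(F_{ij})\one\{|F_{ij}|\ge3b/4\}$ and $\Gamma=2C_0mk\eta L^2/b^2$, for $F\in\mathcal N(b,\eta)$ and powers of two $b,\eta\in[1/m,1]$.
\end{itemize}
Define the symmetric convex set
\[
\mathcal R=\Big\{A:\ \|A\|\le C_1m/\sqrt\ell,\quad p|\langle A,W\rangle|\le8\big(\sqrt{p|W|\Gamma}+\Gamma\big)\ \ \forall(W,\Gamma)\in\mathcal W\Big\}.
\]
Let $Y^{(1)}$ agree with $Y$ on $\Omega_1$ and vanish elsewhere. Let $\hat M$ have minimal rank among the $A\in\cA(a,k)$ with $Y^{(1)}/p_0-A\in\frac12\mathcal R$. Here and below we take the zero matrix if the constraints are infeasible. Write $D=M-\hat M$.

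\medskip\noindent\textbf{Estimating the energies of the error.}
Let $X_{ij}=\one\{(i,j)\in\Omega_2\}(Y_{ij}-\hat M_{ij})$ and
\[
T=\frac1{(p_0m)^4}\sum_{i\ne i',\,j\ne j'}X_{ij}X_{ij'}X_{i'j}X_{i'j'},\qquad
\hat e_i=\frac1{p_0m}\sum_jX_{ij}^2,\qquad \bar e=\frac1m\sum_i\hat e_i .
\]
The errors of the $\hat e_i$ are of order $\ell^{-1/2}$, which is too large for our purpose. We therefore also use correlations between rows. Put $s_0=\lceil L/p_0\rceil$. For non-zero $w\in\{0,\pm1\}^m$ let $s(w)=\max(|w|,s_0)$ and
\[
S_j(w)=\sum_{i\ne i'}w_iw_{i'}X_{ij}X_{i'j},\qquad S(w)=\sum_j[S_j(w)]_{H},\qquad H=9C_2^2\,p_0s(w)L,
\]
where $[x]_H$ is the point of $[-H,H]$ nearest to $x$. Consider the conditions
\begin{align}
\big|S(w)-p_0^2\|A^Tw\|^2\big|&\le C_3L^2p_0\sqrt m\,s(w)^{3/2}&&\text{for all }w,\label{fit1}\\
\big|\hat e_i-\bar e-e_i(A)+\|A\|_2^2\big|&\le C_3\sqrt{L/\ell}&&\text{for all }i.\label{fit2}
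\end{align}
Let $\tilde D$ have minimal rank among the $A$ with $\|A\|_\infty\le1$ and $\|A\|\le C_1m/\sqrt\ell$ that satisfy \eqref{fit1}, \eqref{fit2} and their analogues with rows and columns exchanged.

\medskip\noindent\textbf{The radius.}
The last sub-sample checks the fitted energies. Set
\[
Z_{ij}=\one\{(i,j)\in\Omega_3\}\big((Y_{ij}-\hat M_{ij})^2-\bar e-e_i(\tilde D)\big),\qquad
V=\frac1{m(p_0m)^2}\sum_i\sum_{j\ne j'}Z_{ij}Z_{ij'},
\]
and define $V'$ in the same way for columns. Let $\hat k$ be the smallest $r\in\{1,\dots,k\}$ with
\begin{equation}\label{khat}
T\le C_4r/\ell^2,\qquad\|\tilde D\|_2^2\le C_4r/\ell,\qquad\max(V,V')\le C_4r^2L^5/\ell^2,
\end{equation}
and let $\hat k=k$ if there is none. Finally, put
\begin{gather*}
R_q(r)=\frac r\ell+\frac{\sqrt{rk}}\ell\Big(\frac{kL^8}\ell\Big)^{\min(q,4)/2-1},\\
C_n=\big\{A\in\cA(a,k):\ \|A-\hat M\|_q^q\le C_5R_q(\hat k)\ \text{ for all }q\in[2,\infty)\big\}.
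\end{gather*}

\begin{Theorem}\label{thm:upper}
Let $\alpha>0$ and $2\le q<\infty$, and suppose that Assumption \ref{noise} and \eqref{regime} hold. There is $K=K(\alpha,a,U,q)$ such that for $m\ge m_0(\alpha)$, all $1\le k_0\le k$ and all $M\in\cA(a,k_0)$,
\[
\pp\big(M\in C_n\ \text{ and }\ |C_n|_q^q\le KR_q(k_0)\big)\ge1-\alpha .
\]
\end{Theorem}

For $q\ge4$ the set adapts to all ranks $k_0\le k$ if $k\le(\ell/L^8)^{2/3}$. This has a consequence for the Frobenius loss. Suppose the entries of $M$ are known to lie in a fixed finite set, such as a rating scale. Differences $A$ of such matrices satisfy $\|A\|_2^2\le C\|A\|_4^4$. Restricting $C_n$ to them therefore gives an honest set with $|C_n|_2^2\lesssim k_0m/n$ in the same range of $k$.

\subsection{Lower bounds and the threshold}

Let $\pp_0$ be the law of the data when $M=0$ and each error equals $0$ with probability $1/2$ and $\pm\min(a,U/2)$ with probability $1/4$ each. The next two theorems allow any $n\le m^2$.

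\begin{Theorem}\label{thm:lower}
Let $\alpha,\alpha'>0$ with $2\alpha+\alpha'<1$, let $2\le q<\infty$, and suppose that $1\le k\le\min(m^{1/3},\ell^{2/3})$. There is $c=c(\alpha,\alpha',a,U)>0$ such that every set $C_n$ that is honest at level $\alpha$ satisfies, for large $m$,
\[
\pp_0\Big(|C_n|_q^2\ge c\,\frac{k^{1-1/q}\,m}n\Big)>\alpha' .
\]
\end{Theorem}

Any point of a confidence set can be used as an estimator. Hence Section \ref{sec:minimax} and Theorems \ref{thm:upper} and \ref{thm:lower} give \eqref{rate}.

\begin{Corollary}\label{cor}
Let $2<q<4$ and $\alpha,\alpha'>0$ with $2\alpha+\alpha'<1$, and assume \eqref{regime}.
\begin{itemize}
\item[(i)] If $k\le(\ell/L^8)^{(q-2)/(q-1)}$, some set is honest at level $\alpha$ and adapts in $L^q$ at level $\alpha'$ to every rank $1\le k_0\le k$.
\item[(ii)] If $k/\ell^{(q-2)/(q-1)}\to\infty$, no set that is honest at level $\alpha$ adapts in $L^q$ at level $\alpha'$ to any fixed rank.
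\end{itemize}
\end{Corollary}

In case (i) we have $R_q(k_0)\le2k_0/\ell$, and we use Theorem \ref{thm:upper} at level $\min(\alpha,\alpha')$. In case (ii) we apply Theorem \ref{thm:lower} to the rank $\min(k,\lfloor\ell^{2/3}\rfloor)$, noting that $(q-2)/(q-1)<2/3$ and $\ell^{2/3}\le m^{1/3}$.

Larger matrices can be hidden from polynomial statistics.

\begin{Theorem}\label{thm:lowdeg}
Let $\varepsilon>0$, $2\le q<\infty$ and $1\le k\le\min(m^{1/3},\ell^{2/3})$. There are $c=c(\varepsilon,a,U)>0$ and a prior on matrices in $\cA(a,k)$ and noise laws satisfying Assumption \ref{noise}, with data law $\pp_1$, such that $\|M\|_q^2\ge ck^{3/2-2/q}m/n$ with probability tending to one, and
\[
|\E_1F-\E_0F|\le\varepsilon\sqrt{\Var_0F}
\]
for every polynomial $F$ in $(B,Y)$ of degree at most $m/k^3$.
\end{Theorem}

If $k\gg\ell^{(2q-4)/(3q-4)}$, an honest set that adapts to rank one tests $\pp_0$ against $\pp_1$ with total error at most $2\alpha+\alpha'+o(1)$: reject when it contains a matrix with $\|A\|_q>K\ell^{-1/q}$. For $2<q<4$ this exponent is smaller than the one in Corollary \ref{cor}; at $q=3$ the two are $2/5$ and $1/2$. Between them, the low-degree heuristic \cite{KWB} predicts that adaptive sets cannot be computed efficiently. We do not prove this prediction.

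Finally, some upper bound on $n$ is needed in Corollary \ref{cor}(i).

\begin{Proposition}\label{prop:dense}
Let $n=m^2$, $k\le m$, $k/\sqrt m\to\infty$ and $2\alpha+\alpha'<1$. For every $2\le q<\infty$, no set that is honest at level $\alpha$ adapts to rank one in $L^q$ at level $\alpha'$.
\end{Proposition}

Since $(q-2)/(q-1)>1/2$ for $q>3$, part (i) cannot be extended to $n=m^2$ for these $q$.

\section{Conclusions}\label{sec:concl}

Without repeated entries or a known variance, a Frobenius confidence set can adapt to rank one only if the model rank is bounded. In the regime \eqref{regime}, the admissible model rank for $L^q$-loss with $2<q<4$ is $(n/m)^{(q-2)/(q-1)}$, up to a power of $\log m$. Large errors are thus much easier to exclude than small, diffuse ones.

We have not determined the logarithmic factor, the threshold for $q\ge4$, or the threshold for $n>m^{3/2}$. Above the threshold, our diameter bound is shown to be nearly sharp only for bounded $k_0$, $q\le4$ and $k\le(n/m)^{2/3}$.

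\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

Here $C$ may depend on $\alpha$ and on the constants $C_i$ already chosen. All $O(\cdot)$ and $o(1)$ terms are uniform over the model. We discard three events of probability at most $\alpha/4$ each, and finitely many of probability $o(1)$.

We use the following consequence of \cite[Corollary 3.12 and Remark 3.13]{BvH}, applied to the symmetric dilation. If an $m\times m$ matrix $E$ has independent centred entries, bounded by $2$ and of variance at most $p$, then for $\ell\ge L^2$ and large $m$,
\begin{equation}\label{bvh}
\pp\big(\|E\|>C\sqrt\ell\big)\le m^{-10}.
\end{equation}

\medskip\noindent\textbf{Step I: The centre.}
At most $(2m)^s$ vectors $w\in\{0,\pm1\}^m$ have $|w|=s$, so $\sum_{w\ne0}\exp(-3|w|L)=o(1)$. Together with the bound on the size of the nets, this gives $\sum_{\mathcal W}\exp(-\Gamma)=o(1)$. By Bernstein's inequality and \eqref{bvh}, $Y^{(1)}/p_0-M\in\frac12\mathcal R$ with probability $1-o(1)$. Then $M$ is feasible, so $\rank\hat M\le k_0$ and
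\begin{equation}\label{pilot}
D\in\mathcal R,\qquad\rank D\le2k_0,\qquad\|D\|_\infty\le1,\qquad\|D\|_2^2\le Ck_0/\ell .
\end{equation}
For $(W,\Gamma)\in\mathcal W$ and $0<\beta\le1$, the definition of $\mathcal R$ yields
\begin{equation}\label{star}
\langle D,W\rangle\ge\beta|W|\quad\Longrightarrow\quad p\beta^2|W|\le256\,\Gamma .
\end{equation}

Let $D^\eta$ be obtained from $D$ by setting to zero every row and column whose energy in $D$ exceeds $\eta$. We claim that
\begin{equation}\label{light}
\|D^\eta\|_4^4\le Ck\eta L^3/\ell\qquad\text{for all }\eta\ge1/m .
\end{equation}
Choose a power of two $\eta'\le1$ with $\min(\eta,1)\le\eta'\le2\eta$, so that $D^\eta\in\mathcal L(\eta')$. For a power of two $b\in[1/m,1]$, take $F\in\mathcal N(b,\eta')$ within $b/4$ of $D^\eta$, and let $W$ be the corresponding matrix in (ii). On the support of $W$, the entries of $D^\eta$ have modulus at least $b/2$ and the sign of $W$. In particular they equal those of $D$, so $\langle D,W\rangle\ge b|W|/2$. By \eqref{star},
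\[
\#\{(i,j):|D^\eta_{ij}|\ge b\}\le|W|\le\frac{Cm^2k\eta L^2}{\ell b^4}.
\]
Multiply by $(2b)^4/m^2$ and sum over the $O(L)$ values of $b$. The remaining entries contribute at most $16m^{-4}$, which proves \eqref{light}.

\medskip\noindent\textbf{Step II: The statistic $T$.}
With probability $1-o(1)$, each of $\Omega_1$ and $\Omega_2$ has at most $\ell$ positions in every row and column. In Steps II and III we condition on a first sub-sample that has this property and satisfies \eqref{pilot}. The $X_{ij}$ are then independent, bounded by $1$, and non-zero with probability at most $p_0$. Their mean is $p_0D'$, where $D'$ is $D$ set to zero on $\Omega_1$. The absolute row and column sums of $D-D'$ are at most $\ell$, so
\begin{equation}\label{mask}
\|D-D'\|\le\ell,\qquad m^{-4}\|D-D'\|_{S_4}^4\le\ell^4/m^3\le\ell^{-2}.
\end{equation}

The sum defining $T$ omits at most $2m^3$ quadruples. Hence $|\E T-m^{-4}\|D'\|_{S_4}^4|\le2/m\le2\ell^{-2}$. Moreover, $T$ is multilinear and its gradient is $4(p_0m)^{-4}P$, where
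\[
P_{ij}=(XX^TX)_{ij}-X_{ij}\big(\|X_{i\cdot}\|^2+\|X_{\cdot j}\|^2-X_{ij}^2\big).
\]
We have $\|P\|_F\le3\sqrt m\|X\|^3$. Also $\E\|X\|^6\le C\ell^3$, by \eqref{bvh}, $p_0\|D'\|\le C\sqrt\ell$ and $\|X\|\le m$. The Efron--Stein inequality gives
\[
\Var T\le16p_0(p_0m)^{-8}\,\E\|P\|_F^2\le C\ell^{-4}.
\]
Thus $|T-m^{-4}\|D'\|_{S_4}^4|\le C\ell^{-2}$ with probability at least $1-\alpha/4$. Since $\|D\|_{S_4}^4\le2k_0\|D\|^4$ and $\|D\|_F^4\le2k\|D\|_{S_4}^4$, we obtain from \eqref{mask} that
\begin{equation}\label{Tbounds}
T\le Ck_0/\ell^2,\qquad\|D\|_2^4\le Ck\big(\max(T,0)+\ell^{-2}\big).
\end{equation}

\medskip\noindent\textbf{Step III: $D$ satisfies \eqref{fit1} and \eqref{fit2}.}
We have $|\E\hat e_i-e_i(D)-\sigma^2|\le p\le1/\ell$ and $\Var\bar e\le3/n\le3\ell^{-3}$. By the inequalities of Bernstein and Chebyshev, with probability $1-o(1)$,
\begin{equation}\label{ebar}
\max_i|\hat e_i-e_i(D)-\sigma^2|\le C\sqrt{L/\ell},\qquad\big|\bar e-\sigma^2-\|D\|_2^2\big|\le2/\ell .
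\end{equation}
This gives \eqref{fit2}.

Now fix $w$. Write $s=s(w)$, $\nu=p_0s\ge L$, $\theta=p_0D^Tw$ and $\theta'=p_0(D')^Tw$. Note that $|\theta_j-\theta_j'|\le p_0\ell\le1$. For each $j$, Bernstein's inequality shows that with probability at least $1-m^{-5}$,
\begin{equation}\label{column}
\Big|\sum_iw_iX_{ij}-\theta_j\Big|\le C_2\sqrt{\nu L},\qquad\sum_iw_i^2X_{ij}^2\le C_2^2\nu L .
\end{equation}
Put $\Theta=2C_2\sqrt{\nu L}$ and $J=\{j:|\theta_j|>\Theta\}$. We bound the bias of $S(w)$ separately on $J$ and its complement.

For $t\ge\Theta$ let $z_j=\sign(\theta_j)\one\{|\theta_j|>t\}$. If $z\ne0$, then \eqref{star} applies to $W=wz^T$ with $\beta=t/(p_0|w|)\le1$. It gives $t^2|z|\le256\nu L(s+|z|)$. For $C_2^2\ge128$ it follows that $t^2|z|\le512\nu Ls$. Summing over $t=\Theta,2\Theta,\dots$ up to $m$, and using $H=9\Theta^2/4$, we get
\[
\sum_{j\in J}\big|\E[S_j(w)]_H-\theta_j^2\big|\le C\sum_{j\in J}\theta_j^2\le CL^2\nu s .
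\]

For $j\notin J$, the inequalities \eqref{column} imply $|S_j(w)|\le H$. Since $|S_j(w)|\le m^2$ always, clipping changes its mean by at most $m^{-3}$. Furthermore $|\E S_j(w)-(\theta_j')^2|\le p_0\nu$, and by \eqref{mask},
\[
\sum_j|\theta_j^2-(\theta_j')^2|\le\|\theta-\theta'\|\,(\|\theta\|+\|\theta'\|)\le p_0\ell\sqrt s\cdot C\sqrt{\ell s}=C\nu\ell^{3/2}.
\]
Both $s$ and $\ell^{3/2}$ are at most $\sqrt{ms}$, because $m/\ell\le s\le m$ and $\ell^2\le m$. Altogether,
\[
\big|\E S(w)-\|\theta\|^2\big|\le CL^2\nu\sqrt{ms}.
\]
The columns are independent, so Hoeffding's inequality gives $|S(w)-\E S(w)|\le H\sqrt{6msL}$ except with probability $2\exp(-3sL)$. A union bound over $w$ proves \eqref{fit1} for $A=D$, with probability $1-o(1)$. The transposed conditions follow in the same way. Hence $D$ is feasible in the definition of $\tilde D$, and
\begin{equation}\label{Dtilde}
\rank\tilde D\le2k_0,\qquad\|\tilde D\|_2^2\le Ck_0/\ell .
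\end{equation}

\medskip\noindent\textbf{Step IV: Accuracy of the fitted energies.}
The symmetric matrix $\Delta=(DD^T-\tilde D\tilde D^T)/m$ has rank at most $4k_0$, and $\Delta_{ii}=e_i(D)-e_i(\tilde D)$. For $s_0\le s\le m$, let $G$ be its principal submatrix on the $s$ indices with largest $|\Delta_{ii}|$. For sign vectors $x,y$ we have $x^TGy=w^TGw-z^TGz$, with $w=(x+y)/2$ and $z=(x-y)/2$. Since $D$ and $\tilde D$ both satisfy \eqref{fit1},
\[
\|G\|_{\infty\to1}:=\max_{x,y\in\{\pm1\}^s}x^TGy\le CL^2\sqrt m\,s^{3/2}/\ell .
\]
By Grothendieck's factorisation \cite[Proposition 5.4]{Tropp}, a symmetric $s\times s$ matrix $G$ has a principal submatrix of size at least $s/2$ with operator norm at most $4\|G\|_{\infty\to1}/s$. The sum of the moduli of the diagonal entries of this submatrix is at most its nuclear norm, hence at most $16k_0\|G\|_{\infty\to1}/s$. The $s$-th largest $|\Delta_{ii}|$ is therefore at most $Ck_0L^2\sqrt{m/s}/\ell$.

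For the $s_0$ largest values we use \eqref{fit2}, which gives $|\Delta_{ii}|\le C(\sqrt{L/\ell}+k_0/\ell)$. As $s_0/m\le CL/\ell$, we conclude that
\begin{equation}\label{energies}
\frac1m\sum_i\Delta_{ii}^2\le Ck_0^2L^5/\ell^2 .
\end{equation}

\medskip\noindent\textbf{Step V: The statistic $V$.}
Condition on the first two sub-samples, on the events above. The $Z_{ij}$ are independent, bounded by $5$, and non-zero with probability at most $p_0$. By \eqref{ebar},
\begin{equation}\label{zeta}
\zeta_i:=\frac1{p_0m}\sum_j\E Z_{ij}=e_i(D)-e_i(\tilde D)-\|D\|_2^2+O(1/\ell).
\end{equation}
Let $v=m^{-1}\sum_i\zeta_i^2$. Then $\E V=v+O(1/m)$. The Efron--Stein inequality gives $\Var\sum_{j\ne j'}Z_{ij}Z_{ij'}\le C\ell(\ell+\ell^2\zeta_i^2)$, and so
\[
\Var V\le\frac Cm\Big(\frac1{\ell^2}+\frac v\ell\Big)\le C(\ell^{-4}+v\ell^{-3}).
\]
With probability at least $1-\alpha/4$ we thus have
\begin{equation}\label{Vbound}
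|V-v|\le v/2+C\ell^{-2}.
\end{equation}
The same holds for $V'$. By \eqref{pilot}, \eqref{energies} and \eqref{zeta}, $v\le Ck_0^2L^5/\ell^2$. In view of \eqref{Tbounds} and \eqref{Dtilde}, $r=k_0$ satisfies \eqref{khat} if $C_4$ is large. Hence $\hat k\le k_0$, which gives the diameter bound, and \eqref{khat} holds at $r=\hat k$.

\medskip\noindent\textbf{Step VI: Coverage.}
Put $r=\hat k$, $\tau=\sqrt{rk}/\ell$ and $\eta=L^5\tau\ge rL^5/\ell$. From \eqref{khat}, \eqref{Tbounds} and \eqref{Vbound},
\[
\|D\|_2^2\le C\tau,\qquad\|\tilde D\|_2^2\le Cr/\ell,\qquad v\le Cr^2L^5/\ell^2 .
\]
By \eqref{zeta}, $e_i(D)\le e_i(\tilde D)+|\zeta_i|+C\tau$. If $e_i(D)>\eta$ and $m$ is large, this forces $e_i(D)\le4e_i(\tilde D)$ or $e_i(D)\le4|\zeta_i|$. In the second case $e_i(D)\le16\zeta_i^2/\eta$. Therefore
\[
\frac1m\sum_ie_i(D)\one\{e_i(D)>\eta\}\le4\|\tilde D\|_2^2+16v/\eta\le Cr/\ell .
\]
The same is true for columns, so $\|D-D^\eta\|_q^q\le\|D-D^\eta\|_2^2\le Cr/\ell$. For $2\le q\le4$, H\"older's inequality and \eqref{light} give
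\[
\|D^\eta\|_q^q\le\big(\|D^\eta\|_2^2\big)^{2-q/2}\big(\|D^\eta\|_4^4\big)^{q/2-1}\le C\tau\,(kL^8/\ell)^{q/2-1}.
\]
The two parts of $D$ have disjoint supports, so $\|D\|_q^q\le C_5R_q(\hat k)$. For $q>4$ use $\|D\|_q^q\le\|D\|_4^4$. Thus $M\in C_n$. \qed

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:lowdeg}}

Rescale so that $\min(a,U/2)=1$. Here $C$ is a numerical constant, and $0<\delta\le1/16$ is a constant that will be taken small.

\medskip\noindent\textbf{Step I: The prior.}
Suppose that $k=gr$ with integers $g\ge r\ge1$. For Theorem \ref{thm:lowdeg} we take $g=k$ and $r=1$. For Theorem \ref{thm:lower} we replace $k$ by $\lfloor\sqrt k\rfloor^2\ge k/4$ and take $g=r$. Put
\[
\rho^2=\delta\sqrt k/\ell,\qquad b^2=g\rho^2 .
\]
Give $\mathcal X=\{1,\dots,g\}\times\{\pm1\}^r$ the uniform law, and call the first coordinate the label. For $x=(h,u)$ and $y=(\tilde h,v)$ define
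\[
f(x,y)=\frac b{\sqrt r}\one\{h=\tilde h\}\langle u,v\rangle,\qquad f_2=f^2-\rho^2 .
\]
Both kernels are symmetric and have mean zero in each variable. Since $k^{3/2}\le\ell$, we have $f^2\le b^2r=k\rho^2\le\delta$. Draw $x_1,\dots,x_m,y_1,\dots,y_m$ independently from $\mathcal X$, and let
\[
M_{ij}=f(x_i,y_j),\qquad Q_{ij}=f_2(x_i,y_j).
\]
Then $M\in\cA(a,k)$. Given $M$, let the variables $M_{ij}+\epsilon_{ij}$ be independent, with values in $\{0,\pm1\}$ and
\begin{equation}\label{ternary}
\pp(M_{ij}+\epsilon_{ij}=\pm1)=\tfrac12\big(\tfrac12+Q_{ij}\pm M_{ij}\big).
\end{equation}
The errors are centred, bounded by $2\le U$, and have the common variance $1/2-\rho^2$. Let $\pp_1$ be the resulting law of the data.

The events $\{|M_{ij}|\ge b/2\}$ have probability at least $3/(16g)$, by the Paley--Zygmund inequality. They are pairwise independent, because the law of $f(x,y_j)$ does not depend on $x$. With probability $1-o(1)$ a fraction at least $1/(8g)$ of them occurs, and then
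\begin{equation}\label{size}
\|M\|_q^2\ge\frac{b^2g^{-2/q}}{32}=\frac{\delta}{32}\,\frac{g^{1-2/q}\sqrt k}\ell .
\end{equation}
This is of order $k^{1-1/q}/\ell$ for $g=\sqrt k$, and $k^{3/2-2/q}/\ell$ for $g=k$.

\medskip\noindent\textbf{Step II: Expansion of the likelihood ratio.}
Let $\E$ denote expectation over the prior. Then
\[
\Lambda:=\frac{d\pp_1}{d\pp_0}=\E\prod_{i,j}(1+\phi_{ij}),\qquad\phi_{ij}=2B_{ij}\big(M_{ij}Y_{ij}+Q_{ij}(2Y_{ij}^2-1)\big).
\]
For a set $G$ of positions put $\Lambda_G=\E\prod_{(i,j)\in G}\phi_{ij}$. For fixed $M$ the $\phi_{ij}$ are independent and centred under $\pp_0$. Thus $\Lambda=\sum_G\Lambda_G$ is an orthogonal decomposition in $L^2(\pp_0)$. Let primes denote an independent copy of the prior, and write $\bx_i=(x_i,x_i')$ and $\by_j=(y_j,y_j')$. A direct computation gives
\begin{equation}\label{second}
\E_0\Lambda_G^2=\E\prod_{(i,j)\in G}\cK(\bx_i,\by_j),\qquad\cK(\bx,\by)=2p\,f(x,y)f(x',y')+4p\,f_2(x,y)f_2(x',y').
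\end{equation}
Write $\Lambda^{\le d}=\sum_{|G|\le d}\Lambda_G$. The following lemma is proved below.

\begin{Lemma}\label{lem:low}
If $\delta$ is small enough and $d\le m/(g^2k)$, then $\E_0(\Lambda^{\le d}-1)^2\le C\delta^4$.
\end{Lemma}

A polynomial $F$ of degree at most $d$ is orthogonal to all $\Lambda_G$ with $|G|>d$. Hence $\E_1F-\E_0F=\E_0[(F-\E_0F)(\Lambda^{\le d}-1)]$. With $g=k$, the lemma and \eqref{size} prove Theorem \ref{thm:lowdeg}.

\medskip\noindent\textbf{Step III: The terms of high degree.}
From now on $g=r=\sqrt k$. We use a crude exponential moment bound, also proved below.

\begin{Lemma}\label{lem:exp}
For small $\delta$ and large $m$ there is an event $\mathcal G$, determined by the $x_i$ and $y_j$, of probability at least $1-\exp(-\sqrt m/2)$, such that
\[
\E\big[\one_{\mathcal G}\one_{\mathcal G'}\exp\big(4p\langle M,M'\rangle+8p\langle Q,Q'\rangle\big)\big]\le2\exp(C\delta^2k).
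\]
\end{Lemma}

Split $\Lambda=\Phi+\Psi$ by inserting $\one_{\mathcal G}$ and $\one_{\mathcal G^c}$ in the prior expectation, and decompose $\Phi$ and $\Psi$ as in Step II. As in \eqref{second}, and because $0\le1+2\cK\le\exp(2\cK)$,
\[
\sum_G2^{|G|}\E_0\Phi_G^2=\E\Big[\one_{\mathcal G}\one_{\mathcal G'}\prod_{i,j}\big(1+2\cK(\bx_i,\by_j)\big)\Big]\le2\exp(C\delta^2k).
\]
Take $d=\lfloor m^{1/3}\rfloor$, so that $k\le d\le m/k^2$. For small $\delta$,
\[
\E_0(\Phi-\Phi^{\le d})^2\le2^{1-d}\exp(C\delta^2k)=o(1).
\]
Next, $\E_0|\Psi|=\pp(\mathcal G^c)=o(1)$. Since $|\cK|\le1$, we have $\E_0\Psi_G^2\le\pp(\mathcal G^c)^2$ for each $G$, and so
\[
\E_0(\Psi^{\le d})^2\le(m^2+1)^d\exp(-\sqrt m)=o(1).
\]
The identity $\Lambda-1=(\Lambda^{\le d}-1)+(\Phi-\Phi^{\le d})+\Psi-\Psi^{\le d}$ and Lemma \ref{lem:low} now give
\begin{equation}\label{tv}
\E_0|\Lambda-1|\le C\delta^2+o(1).
\end{equation}

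\medskip\noindent\textbf{Step IV: Conclusion.}
Let $E$ be the event that $C_n$ contains a matrix satisfying the bound \eqref{size}. By honesty, $\pp_1(E)\ge1-\alpha-o(1)$ and $\pp_0(0\in C_n)\ge1-\alpha$. By \eqref{tv},
\[
\pp_0\big(E\cap\{0\in C_n\}\big)\ge1-2\alpha-C\delta^2-o(1).
\]
This exceeds $\alpha'$ for small $\delta$ and large $m$, which proves Theorem \ref{thm:lower}. \qed

\begin{proof}[Proof of Lemma \ref{lem:low}]
We first bound the kernel. Put $\kappa=g\sqrt k\ge k$, so that $pb^2=\delta\kappa/m$. For integers $t\ge2$, Khintchine's inequality gives $\E_y|f(x,y)|^t\le b^tt^{t/2}/g$. Since $|f_2|\le|f|+\rho$ and $\rho^2=\E_yf(x,y)^2$, the $L^t$-norm of $f_2(x,\cdot)$ is at most twice that of $f(x,\cdot)$. Hence
\begin{equation}\label{K1}
\sup_{\bx}\E_{\by}|\cK(\bx,\by)|^t\le(18pb^2t)^tg^{-2}=(18t\delta/m)^t\,k\,\kappa^{t-2}.
\end{equation}
As an integral operator on $L^2(\mathcal X)$, $f$ has $k$ non-zero eigenvalues, all equal to $\rho/\sqrt k$. Expanding $\langle u,v\rangle^2$ shows that the non-zero eigenvalues of $f_2$ are $\rho^2$, with multiplicity $g-1$, and $2\rho^2/r$, with multiplicity $g\binom r2$. Thus $\|f\|_{S_4}^4=\rho^4/k$ and $\|f_2\|_{S_4}^4\le2g\rho^8\le2\rho^4/k$. It follows that
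\begin{equation}\label{K2}
\|\cK\|_{S_4}\le2p\|f\|_{S_4}^2+4p\|f_2\|_{S_4}^2\le8\delta/m .
\end{equation}
Let $H_t(\bx_1,\dots,\bx_t)=\E_{\by}\prod_{i\le t}\cK(\bx_i,\by)$. By H\"older's inequality, $\sup|H_t|$ is bounded by \eqref{K1}. By the symmetry of $\cK$,
\[
\E H_t^2=\E H_2(\by_1,\by_2)^t\le\|\cK\|_{S_4}^4\,(\sup|H_2|)^{t-2}.
\]
With \eqref{K2} and $\beta_t=t!\,(C\delta/m)^t\kappa^{t-2}$, we obtain
\begin{equation}\label{K3}
(\E H_t^2)^{1/2}\le\beta_t,\qquad\sup|H_t|\le\kappa\beta_t .
\end{equation}

View $G\ne\emptyset$ as a bipartite graph without isolated vertices. Since $\cK$ has mean zero in each variable, \eqref{second} vanishes unless all degrees are at least two. Suppose they are, and that $G$ has $N$ edges, $s$ row vertices and $t$ column vertices. Then $N\ge4$ and $s+t\le N$. Integrating out the $\by_j$ leaves one factor $H_{d_j}$ for each column vertex, where $d_j$ is its degree.

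For each row vertex, mark all but two of its neighbours. At most $N-2s$ columns are marked, and we bound their factors by their suprema. Each $\bx_i$ occurs in at most two of the other factors. In this situation the generalised H\"older inequality \cite{Finner} bounds the expected modulus of the product by the product of the $L^2$-norms. Since $\sum_j(d_j-2)=N-2t$, \eqref{K3} gives
\[
\E_0\Lambda_G^2\le(C\delta/m)^N\kappa^{2(N-s-t)}\prod_jd_j! .
\]

Put $\nu=s+t$. The vertex sets can be chosen in at most $(2m)^\nu/\nu!$ ways. There are at most $2^N$ sequences of column degrees, and for each of them at most $s^N/\prod_jd_j!$ graphs. The graphs with given $(N,s,t)$ and $N\le d$ therefore contribute at most
\[
(C\delta/m)^N\kappa^{2(N-\nu)}\frac{(2m)^\nu(2\nu)^N}{\nu!}\le(C\delta)^N\Big(\frac{\nu\kappa^2}m\Big)^{N-\nu}\le(C\delta)^N,
\]
because $\nu\le d\le m/\kappa^2$. Finally, $\sum_{N\ge4}N^2(C\delta)^N\le C\delta^4$ for small $\delta$.
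\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
\textbf{Step 1: The event $\mathcal G$.}
Call a sequence $(h_i,u_i)_{i\le m}$ \emph{regular} if, for every label $h$ and every unit vector $w\in\mathbb R^r$,
\[
\sum_{i:h_i=h}\big(1+\langle w,u_i\rangle^4\big)\le136\,m/g .
\]
Let $\mathcal G$ be the event that $(x_i)$ and $(y_j)$ are both regular. For fixed $h$ and $w$, the left side is a sum of $m$ independent variables in $[0,2k]$, each of mean at most $4/g$. By Chernoff's bound it exceeds $8m/g$ with probability at most $\exp(-2m/(3k^{3/2}))$. The unit sphere has a $1/2$-net of size at most $5^r$. The maximum of the seminorm $(\sum\langle w,u_i\rangle^4)^{1/4}$ on the sphere is at most twice its maximum on the net. As $k\le m^{1/3}$, for large $m$,
\[
\pp(\mathcal G^c)\le2g\,5^r\exp(-2\sqrt m/3)\le\exp(-\sqrt m/2).
\]

Recall that $b^2=\delta k/\ell$, so $pmb^4/g=\delta^2k^{3/2}/\ell\le\delta^2$. Using $2z^2\le1+z^4$ and $f_2^2\le f^4+\rho^4$, we have on $\mathcal G$, for every $x\in\mathcal X$,
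\begin{equation}\label{regular}
\|M\|\le\frac{Cbm}{g\sqrt r},\qquad\sum_jf(x,y_j)^2\le Cm\rho^2,\qquad p\sum_jf_2(x,y_j)^2\le C\delta^2,
\end{equation}
and likewise with rows and columns exchanged. For the first bound, note that $M$ is a direct sum of $g$ blocks. Each is $b/\sqrt r$ times a product of two matrices of norm at most $C\sqrt{m/g}$.

Fix primed variables in $\mathcal G'$. By the Cauchy--Schwarz inequality it suffices to prove
\begin{equation}\label{two}
\E\exp(8p\langle M,M'\rangle)\le\exp(C\delta^2k),\qquad\E\big[\one_{\mathcal G}\exp(16p\langle Q,Q'\rangle)\big]\le2 .
\end{equation}

\noindent\textbf{Step 2: The first bound in \eqref{two}.}
Condition on the unprimed labels $h_i,\tilde h_j$. Put $A_{ij}=M'_{ij}\one\{h_i=\tilde h_j\}$ and $\theta=8pb/\sqrt r$. Then $8p\langle M,M'\rangle$ is a sum of $r$ independent copies of $\theta\xi^TA\xi'$, where $\xi,\xi'$ are independent Rademacher vectors. The matrix $A$ is a direct sum of submatrices of $M'$, so \eqref{regular} gives $\theta\|A\|\le C\ell b^2/k=C\delta\le1/2$. Bounding each Rademacher moment generating function by the Gaussian one,
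\[
\E\exp(\theta\xi^TA\xi')\le\det(I-\theta^2A^TA)^{-1/2}\le\exp(\theta^2\|A\|_F^2).
\]
It remains to average $\exp(64p^2b^2\|A\|_F^2)$ over the labels. Given the column labels, the exponent is a sum of $m$ independent row terms. By \eqref{regular}, each lies between $0$ and $Cp^2b^2m\rho^2=C\delta^2gk/m\le1$. Each has mean at most $C\delta^2k/m$, since two labels agree with probability $1/g$. The inequality $\exp(z)\le1+2z$ on $[0,1]$ gives the claim.

\smallskip\noindent\textbf{Step 3: The second bound in \eqref{two}.}
Condition on a regular sequence $(y_j)$. The variables $\omega_i=16p\sum_jf_2(x_i,y_j)Q'_{ij}$ are independent and centred. By \eqref{regular} and the Cauchy--Schwarz inequality, $|\omega_i|\le C\delta^2\le1$. Hence
\[
\E_x\exp\Big(\sum_i\omega_i\Big)\le\exp\Big(\sum_i\E_x\omega_i^2\Big)=\exp(\Xi^2),\qquad\Xi=\Big\|\sum_j\gamma_j\Big\|,
\]
where $\gamma_j=(16pQ'_{ij}f_2(\cdot,y_j))_{i\le m}$ is an element of the Hilbert space $L^2(\mathcal X)^m$.

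Now drop the restriction on $(y_j)$. The $\gamma_j$ are independent and centred. Since $\E_xf_2(x,y)^2\le3b^4/g$, \eqref{regular} gives $\|\gamma_j\|^2\le C\delta^2pb^4/g\le C\delta^4/m$. So $\E\Xi\le C\delta^2$, and the bounded differences inequality gives $\pp(\Xi>\E\Xi+z)\le\exp(-z^2/(C\delta^4))$. For small $\delta$ this implies $\E\exp(\Xi^2)\le2$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

\subsection{An entropy bound}

\begin{Lemma}\label{lem:entropy}
There is a numerical constant $C_0\ge1$ such that, for $m\ge3$ and $b,\eta\in[1/m,1]$, the set $\mathcal L(\eta)$ is covered by at most $\exp(C_0mk\eta L^2/b^2)$ balls of radius $b/4$ in $\|\cdot\|_\infty$.
\end{Lemma}

\begin{proof}
Let $\beta=b/4$, and let $A=\mathsf U\Sigma\mathsf V^T$ be a thin singular value decomposition of $A\in\mathcal L(\eta)$. Put $\lambda_i=m\|\mathsf U_{i\cdot}\|^2$ and $\mu_j=m\|\mathsf V_{j\cdot}\|^2$. Each sequence is bounded by $m$ and has sum at most $2km$. The rows of $\mathsf U\Sigma$ and $\mathsf V\Sigma$ have squared norm at most $m\eta$. The factorisations
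\begin{equation}\label{factor}
A=\mathsf U(\mathsf V\Sigma)^T=(\mathsf U\Sigma)\mathsf V^T
\end{equation}
thus give $A_{ij}^2\le\eta\min(\lambda_i,\mu_j)$. Entries with $\min(\lambda_i,\mu_j)\le\beta^2/\eta$ may be replaced by zero.

The other positions are partitioned into the $O(L)$ rectangles
\[
\{t<\lambda_i\le2t\}\times\{\mu_j>t\},\qquad\{\lambda_i>2t\}\times\{t<\mu_j\le2t\},
\]
where $t=2^s\beta^2/\eta<m$ and $s=0,1,\dots$. Their sides have size at most $2km/t$. On each rectangle, one of the factorisations \eqref{factor} writes $A_{ij}=\langle\xi_i,\xi_j'\rangle$ with $\max\|\xi_i\|\max\|\xi_j'\|\le\gamma:=\sqrt{2t\eta}$.

By Grothendieck's inequality (see \cite{SS}), such a matrix is $2\gamma$ times a convex combination of matrices $wz^T$ with sign vectors $w,z$. Sample $N=\lceil54t\eta L/\beta^2\rceil$ terms independently from this combination. By Hoeffding's inequality and a union bound, $2\gamma$ times their average is within $\beta$ of $A$ on the whole rectangle with positive probability.

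The rectangle can be chosen in at most $(m+1)^{4km/t}$ ways, and the signs in at most $2^{4kmN/t}$ ways. Since $1/t\le\eta/\beta^2$, the logarithm of the number of choices is at most $Cmk\eta L/\beta^2$. Summing over the rectangles completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dense}}

Again let $\min(a,U/2)=1$ and let $\delta$ be small. Put $\mu=k/(2m)$ and $t^2=\delta/(k\sqrt m)$. Let $\chi_1,\dots,\chi_m$ be independent Bernoulli variables of parameter $\mu$. If $\chi_i=0$, row $i$ of $M$ vanishes. Otherwise its entries are independent, equal to $\pm1/2$ with probability $2t$ each and to $0$ otherwise. Generate the noise by \eqref{ternary} with $Q_{ij}=M_{ij}^2-\mu t$, so that $\sigma^2=1/2-\mu t$.

Averaging over $M$ given $\chi$ yields the likelihood ratio $\prod_{i,j}(1+2t(\chi_i-\mu)(2Y_{ij}^2-1))$. Let $\Lambda$ be its average over $\chi$. Since $4mt^2\le1$ and $\exp(z)\le1+z+z^2$ for $|z|\le1$,
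\[
\E_0\Lambda^2\le\Big(\E\exp\big(4mt^2(\chi_1-\mu)(\chi_1'-\mu)\big)\Big)^m\le(1+16m^2t^4\mu^2)^m\le\exp(4\delta^2).
\]
With probability tending to one, $k/4\le\sum_i\chi_i\le k$ and $M$ has at least $kmt/2$ non-zero entries. Then $M\in\cA(a,k)$ and
\[
\ell\,\|M\|_q^q\ge2^{-q-1}kt=2^{-q-1}(\delta k/\sqrt m)^{1/2}\to\infty .
\]
We conclude as in Step IV of the proof of Theorem \ref{thm:lower}. \qed

\end{document}
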